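# Least-Information Mixed Decomposition of Block Angular Programs

Claude

*Autonomous unpublished manuscript*

## —Coordinating Multi-Activity Process Models by Prices and Quotas—

### Abstract

Mixed decomposition lets a center steer some activities by prices and others by quotas. We ask which mixture needs the least communication from the center, and whether any other kind of message could do better. The linking constraints are publicly known rational equations, optimal activities and prices are bounded, and each subdivision has any number of activities and a private convex cost.

For smooth, strongly convex costs, accuracy $\varepsilon$ requires exactly $h\log_2(1/\varepsilon)+O(1)$ public bits, where $h$ is the size of the smallest mixed master problem when composite goods are allowed. No code of any kind does better, and a best pattern can be found in polynomial time. Mixed patterns remain optimal when private messages are also available at a common cost per bit.

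For linear programming subdivisions of arbitrary size, the coefficient for public messages lies between $h$ and $2h$. We determine it for single-activity subdivisions and, allowing shared randomness, for trading networks. In such a network a good with two traders contributes one, and a good with more traders contributes two.

## 1. Introduction

A block angular program can be coordinated through

1) prices, as in Dantzig and Wolfe [7],
2) quotas, as in Kornai and Lipták [12], or
3) a mixture of the two, as in Obel [16].

Ahn and Rhee [1] proposed choosing between a price and a quota separately for each subdivision and each good. They developed the case of priced inputs and rationed outputs. They also stressed *autonomy*: a subdivision that follows its directive should arrive at its own part of the systemwide optimum.

This freedom raises two questions. Which pattern achieves autonomy with the least information? And is anything lost by using only prices and quotas?

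Burton and Obel [4] compared price, budget and mixed procedures by simulation. Mount and Reiter [14] proved that prices are informationally efficient in exchange economies, in a model where agents must also verify the outcome. The closest work to ours is that of Cummings, Ligett, Radhakrishnan, Roth and Wu [6], whose model of a fully informed broadcasting center we adopt. They coordinate separable convex programs by one regularized price per linking constraint, and prove this optimal up to logarithmic factors for a family of matching problems. We seek the exact leading coefficient for each given linking matrix. It can be far smaller than the number of linking constraints.

Let subdivision $j=1,\dots,N$ choose $x_j\in\mathbb R^{d_j}$, and put $n=\sum d_j$. The system problem is

$$(P)\qquad \text{minimize }\sum_j f_j(x_j)\quad\text{subject to }\sum_j A_jx_j=b .$$

The rational $m\times n$ matrix $A=[A_1\cdots A_N]$ has rank $m$. Both $A$ and $b$ are public, so after a translation we take $b=0$. Put $V=\ker A$ and $\Gamma=V\times V^\perp$. An *optimal pair* is a point $(x,y)\in\Gamma$ with $y_j\in\partial f_j(x_j)$ for all $j$.

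We consider two classes of instances. In both, some optimal pair is assumed to satisfy $|x|,|y|\le1$ in the Euclidean norm.

- *Regular instances.* Each $f_j$ is $\alpha$-strongly convex with a $\beta$-Lipschitz gradient, where $0<\alpha\le1\le\beta$ are fixed.
- *Linear instances.* Each $f_j$ is a proper polyhedral convex function. It is thus the value function of a private LP of any size, and may take the value $+\infty$.

A plan $\hat x$ is an *$\varepsilon$-solution* if there are $x',y'$ with $y'_j\in\partial f_j(x'_j)$ for all $j$ and

$$|\hat x-x'|\le\varepsilon,\qquad \operatorname{dist}(x',V)\le\varepsilon,\qquad \operatorname{dist}(y',V^\perp)\le\varepsilon .$$

Such a plan is close to an exact optimum for slightly changed costs and right-hand sides.

In a *scheme*, the center knows all the $f_j$. It announces $k_0$ public bits and sends $k_j$ private bits to subdivision $j$. That subdivision selects $\hat x_j$ from $f_j$ and the bits it has received. All rules are arbitrary and may use shared randomness. On every instance of the class, the outcome must be an $\varepsilon$-solution with probability at least $1/2$. Since the center can simulate a dialogue, lower bounds also apply to the information sent down during any iterative procedure.

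Let $K^{\rm reg}_w(\varepsilon)$ be the least value of $k_0+w\sum_{j\ge1}k_j$ for regular instances, where $w>0$. Let $K^{\rm reg}(\varepsilon)$ and $K^{\rm lin}(\varepsilon)$ be the least $k_0$ for the two classes when there are no private messages. Logarithms are to base 2, $L=\log(1/\varepsilon)$, and $\varepsilon$ is small. Implied constants may depend on $A$, its partition, $\alpha$, $\beta$ and $w$, but not on $\varepsilon$ or the instance.

A *pattern* is a subspace $U=U_1\times\dots\times U_N$ with $U_j\subset\mathbb R^{d_j}$. It defines the following subproblem.

**Mixed Subproblem:** subdivision $j$ is given a quota $a_j$ and a price $r_j$, and solves

$$(MS)\qquad\text{minimize } f_j(x_j)-r_j\cdot x_j\quad\text{subject to }x_j\in a_j+U_j .$$

The patterns of [1] arise when $U_j$ is the kernel of some rows of $A_j$. General subspaces also allow quotas on composite goods.

Only $a_j$ modulo $U_j$ and $r_j$ modulo $U_j^\perp$ matter. For $(a,r)\in\Gamma$, the numbers of independent quotas and prices are therefore

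$$q(U)=\dim V-\dim(V\cap U),$$
$$p(U)=\dim V^\perp-\dim(V^\perp\cap U^\perp)=\dim U-\dim(V\cap U).$$

Minimizing over patterns, define

$$h=\min_U\,[q(U)+p(U)],\qquad h_w=\min_{T\subset U}\,[q(U)+p(T)+w(\dim U-\dim T)].$$

The number $h$ comes from circuit theory. When all $d_j=1$ it is the hybrid rank, which goes back to Kishi and Kajitani [11]. Versions for partitioned coordinates are discussed by Narayanan [15].

Our first main result is that, for every $A$ and all block dimensions,

$$K^{\rm reg}(\varepsilon)=hL+O(1),\qquad K_w^{\rm reg}(\varepsilon)=h_wL+O(1).$$

The second concerns linear instances. Call $(P)$ a *trading network* if the coordinates of each $x_j$ are net supplies of distinct goods, each row of $A$ balances one good, and each good has at least two traders. The network of [1], with equality balances, takes this form when the input-output coefficients are kept inside the $f_j$. If $m_2$ goods have two traders and $m_3$ have three or more, we prove

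$$K^{\rm reg}(\varepsilon)=(m_2+m_3)L+O(1),\qquad K^{\rm lin}(\varepsilon)=(m_2+2m_3)L+O(1).$$

Section 2 constructs the smallest master problem. Section 3 proves optimality among all schemes, and Section 4 treats linear process models. Section 5 gives an example.

## 2. Mixed Decomposition with a Smallest Master Problem

Fix a pattern $U$. Let the columns of $Q$ be a basis of a complement of $V\cap U$ in $V$. Let the columns of $R$ be a basis of a complement of $V^\perp\cap U^\perp$ in $V^\perp$. Write $Q_j,R_j$ for their row blocks. The following method has one master with $q(U)+p(U)$ variables.

**Algorithm**

*Step 0 (Initialization).* Choose $s\in\mathbb R^{q(U)}$, $t\in\mathbb R^{p(U)}$ and a step size $\tau>0$.

*Step 1.* Each subdivision solves $(MS)$ with $a_j=Q_js$ and $r_j=R_jt$. With $y_j=\nabla f_j(x_j)$, it reports $(Q_j^Ty_j,R_j^Tx_j)$.

*Step 2.* Let $G(s,t)$ be the sum of the reports. Replace $(s,t)$ by $(s,t)-\tau G(s,t)$ and return to Step 1.

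**Lemma 1.** Let $f_j$ be $\alpha$-strongly convex with a $\beta$-Lipschitz gradient. If $\Delta$ denotes the change between two directives in $(MS)$, then

1) $(\Delta x_j-\Delta a_j)\cdot(\Delta y_j-\Delta r_j)=0$,
2) $|\Delta x_j|\le\sqrt{\beta/\alpha}\,|\Delta a_j|+|\Delta r_j|/\alpha$.

*Proof.* The two factors in 1) lie in $U_j$ and $U_j^\perp$. For 2), project the directives so that $\Delta a_j\in U_j^\perp$ and $\Delta r_j\in U_j$. Put $\omega=(\Delta x_j\cdot\Delta y_j)^{1/2}$. Strong convexity and cocoercivity give $|\Delta x_j|\le\omega/\sqrt\alpha$ and $|\Delta y_j|\le\omega\sqrt\beta$. By 1),

$$\omega^2=\Delta a_j\cdot\Delta y_j+\Delta x_j\cdot\Delta r_j\le\omega\left(\sqrt\beta\,|\Delta a_j|+|\Delta r_j|/\sqrt\alpha\right),$$

and 2) follows. ///

**Theorem 1.** For a regular instance, $G$ has a unique zero, at which the subproblems return the optimum of $(P)$. For sufficiently small $\tau$ the algorithm converges to it geometrically.

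*Proof.* Let $(x^*,y^*)$ be the optimal pair. Choose $s,t$ with $Qs-x^*\in U$ and $Rt-y^*\in U^\perp$. Then $x_j^*$ solves $(MS)$, and $G=(Q^Ty^*,R^Tx^*)=0$.

By Lemma 1, $G$ is Lipschitz. Summing 1) over $j$ and using $Q^TR=0$ gives

$$\Delta G\cdot(\Delta s,\Delta t)=\Delta x\cdot\Delta y\ge\alpha|\Delta x|^2 .$$

The range of $Q$ meets $U$ only in zero, and $Q\Delta s-\Delta x\in U$. Hence $|\Delta s|=O(|\Delta x|)$. Likewise $|\Delta t|=O(|\Delta y|)=O(|\Delta x|)$. So $G$ is strongly monotone, and Step 2 is a contraction for small $\tau$. ///

We next find a pattern of size $h$.

**Theorem 2.** With $Y$ ranging over the subspaces of $\mathbb R^m$,

$$h=m-\max_Y\Big(2\dim Y-\sum_j\dim A_j^TY\Big).\tag{1}$$

A rational maximizer can be computed in deterministic polynomial time, and the pattern $U_j=(A_j^TY)^\perp$ attains $h$.

*Proof.* We have

$$q(U)+p(U)=\dim(U+V)-\dim(U\cap V)=m+\dim U^\perp-2\dim(U^\perp\cap V^\perp).\tag{2}$$

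Given $Y$, the stated pattern satisfies $A^TY\subset U^\perp\cap V^\perp$. This proves "$\le$" in (1). Given $U$, take $Y=\{\lambda:A^T\lambda\in U^\perp\}$. Then $\dim Y=\dim(U^\perp\cap V^\perp)$ and $A_j^TY\subset U_j^\perp$, which proves "$\ge$". By Lemma A of the Appendix, the maximum is attained over $\mathbb Q$.

For the computation we use Ivanyos, Qiao and Subrahmanyam [9, Theorem 1.5]. Given a space $\mathcal B$ of rational square matrices, their algorithm finds in deterministic polynomial time a subspace $Z$ maximizing $\dim Z-\dim\mathcal B(Z)$. Here $\mathcal B(Z)$ is the span of all images of $Z$. Rectangular matrices can be padded with zeros. The reduction below is of the kind used in [8].

Let $\mathcal B$ be spanned by the $2N$ maps sending $(\lambda,\lambda')\in\mathbb Q^{2m}$ to $A_j^T\lambda$ or to $A_j^T\lambda'$, placed in block $j$. For a subspace $Z$, let $Y$ be the sum of its two projections to $\mathbb Q^m$. Then $\mathcal B(Z)=\prod_jA_j^TY$ and $Z\subset Y\times Y$. Hence an optimal $Z$ yields an optimal $Y$. ///

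Thus pure pricing is a best pattern exactly when $\sum_j\dim A_j^TY\ge2\dim Y$ for all $Y$.

This holds in every trading network. Indeed, choose a set $I$ of $\dim Y$ goods onto whose coordinates $Y$ projects bijectively. Then $\dim A_j^TY$ is at least the number of goods in $I$ traded by $j$, and each good has at least two traders. Hence $h=m$ for trading networks.

## 3. Optimality of Mixed Patterns among All Schemes

For $z=(x,y)\in\Gamma$, write $z_j=\pi_jz=(x_j,y_j)$. Since $p(U)-q(U)=\dim U-\dim V$, we have

$$q(U)+p(T)+\tfrac12(\dim U-\dim T)=\tfrac12\,[q(U)+p(U)+q(T)+p(T)].$$

Consequently

$$h_w=h\quad\text{for all }w\ge\tfrac12 .\tag{3}$$

A short message must serve many optimal pairs. Their projections $\pi_j$ must nevertheless be small, since each subdivision has to recognize its own part. We first bound the size of a subspace with small projections.

**Lemma 2.** For $0<c\le\frac12$ and every subspace $W\subset\Gamma$,

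$$\dim W-c\sum_j\dim\pi_jW\le(1-c)n-h_c .$$

*Proof.* Put $W'=\{x:(x,y)\in W\text{ for some }y\}$ and $W''=\{y:(0,y)\in W\}$. Let $U_j$ be the projection of $W'$ to block $j$, and let $T_j^\perp$ be that of $W''$. Then $W'\subset V\cap U$ and $W''\subset V^\perp\cap T^\perp$, so

$$\dim W\le n-q(U)-p(T).$$

The space $\pi_jW$ projects onto $U_j$, with kernel containing $0\times T_j^\perp$. Hence

$$\sum_j\dim\pi_jW\ge n+\dim U-\dim T .$$

It remains to show that $J(U,T)\ge h_c$, where

$$\begin{aligned}J(U,T)&=q(U)+p(T)+c(\dim U-\dim T)\\&=\dim V+c\dim U+(1-c)\dim T-\dim(V\cap U)-\dim(V\cap T).\end{aligned}$$

Replace $(U,T)$ by the nested patterns $(U+T,\,U\cap T)$. The first dimension rises by some $e\ge0$ and the second falls by $e$, which contributes $(2c-1)e\le0$. The sum of the dimensions of the two intersections with $V$ does not decrease. Thus $J(U,T)\ge J(U+T,U\cap T)\ge h_c$. ///

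To handle arbitrary codes we pass from subspaces to finite sets by a discrete Brascamp–Lieb inequality (see [3], [5]). Let $Z_M$ be the set of integer points of $\Gamma$ with entries of absolute value at most $M$. Since $\Gamma$ is rational and has dimension $n$, we have $|Z_M|=\Theta(M^n)$.

**Lemma 3.** For $0<c\le\frac12$, large $M$ and every nonempty $S\subset Z_M$,

$$\log|S|\le\big((1-c)n-h_c\big)\log M+c\sum_j\log|\pi_jS|+O(1).$$

*Proof.* A basis of the lattice $\Gamma\cap\mathbb Z^{2n}$ identifies it with $\mathbb Z^n$ and makes the $\pi_j$ integer matrices. Choose a prime $\ell$ with $2M<\ell\le4M$. Reduction modulo $\ell$ is injective on $S$ and does not enlarge any $\pi_jS$. By Lemma A of the Appendix, the bound of Lemma 2 holds for subspaces of $\mathbb F_\ell^n$ when $M$ is large. Now apply Lemma B of the Appendix. ///

The next lemma supplies the hard instances for this section and the next.

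**Lemma 4.** Fix a symmetric integer matrix $H=\operatorname{diag}(H_1,\dots,H_N)$ that is positive semidefinite, and positive definite on $V$. Consider any scheme for linear instances or, if $H=I$, for either class. There are $M=\Theta(1/\varepsilon)$ and a nonempty $S\subset Z_M$ such that

1) $\log|S|\ge nL-k_0-O(1)$,
2) for $z=(\xi,\eta)\in S$, the block $z_j$ is determined by $\theta_j=H_j\xi_j-\eta_j$ and a private string of $k_j$ bits.

The constants may also depend on $H$.

*Proof.* Let $\sigma=\kappa\varepsilon$, where the integer $\kappa$ is fixed below, and put $M=\lfloor1/(\sigma\sqrt n)\rfloor$. For $(\xi,\eta)\in Z_M$ define

$$\phi_j(u)=\tfrac12u\cdot H_ju-\sigma\theta_j\cdot u .$$

In the regular case take $f_j=\phi_j$. In the linear case let $f_j$ be $+\infty$ outside $[-2,2]^{d_j}$. Inside this cube let it be the maximum of the tangent planes of $\phi_j$ at the points of $\varepsilon\mathbb Z^{d_j}$ in the cube. In both cases $f_j$ depends only on $\theta_j$, and $(\sigma\xi,\sigma\eta)$ is an optimal pair with both norms at most one.

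The tangent plane at $g$ lies below $\phi_j(u)$ by $\frac12(u-g)\cdot H_j(u-g)$. For a plane active at $u$ this gap is $O(\varepsilon^2)$, so its slope is within $O(\varepsilon)$ of $\nabla\phi_j(u)$.

Let $x',y'$ certify an $\varepsilon$-solution $\hat x$, and put $\delta=x'-\sigma\xi$. Then

$$y'-\sigma\eta=H\delta+e+\nu ,$$

where $|e|=O(\varepsilon)$ and $\nu$ is in the normal cone of $[-2,2]^n$ at $x'$. In the regular case $e=\nu=0$. Since $|\sigma\xi|\le1$, we have $\nu\cdot\delta\ge|\nu|$.

The vector $\delta$ is within $\varepsilon$ of $V$, and $y'-\sigma\eta$ is within $\varepsilon$ of $V^\perp$. Therefore

$$\delta\cdot(H\delta+e+\nu)\le\varepsilon|\delta|+\varepsilon|H\delta+e+\nu| .$$

It follows that $\delta\cdot H\delta=O(\varepsilon|\delta|+\varepsilon^2)$. Positive definiteness on $V$ gives $|\delta|^2=O(\delta\cdot H\delta+\varepsilon^2)$. Hence $|\hat x-\sigma\xi|\le C\varepsilon$, with $C$ independent of $\kappa$.

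Take $\kappa>2C$. Rounding $\hat x_j/\sigma$ then recovers $\xi_j$, and hence also $\eta_j=H_j\xi_j-\theta_j$.

For some value of the shared randomness, the scheme succeeds on at least half of $Z_M$. Fix that value. Let $S$ consist of the successful points that use the most frequent public string. ///

**Theorem 3.** For every rational linking matrix, all block dimensions and every $w>0$,

$$K_w^{\rm reg}(\varepsilon)=h_wL+O(1),\qquad K^{\rm reg}(\varepsilon)=hL+O(1).$$

Both are attained, up to the $O(1)$ term, by deterministic price and quota directives.

*Proof.* Take patterns $T\subset U$. The center announces the class of $x^*$ in $V/(V\cap U)$ and the class of $y^*$ in $V^\perp/(V^\perp\cap T^\perp)$. It privately sends subdivision $j$ the projection of $x_j^*$ onto $U_j\cap T_j^\perp$.

Subdivision $j$ now knows $x_j^*$ modulo $T_j$ and $y_j^*$ modulo $T_j^\perp$. Solving $(MS)$ for the pattern $T$ returns $x_j^*$. The transmitted numbers are bounded, and by Lemma 1 it suffices to send $L+O(1)$ bits of each. This proves both upper bounds, the second with $T=U$.

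For the lower bounds put $c=\min(w,\frac12)$, and take $S$ from Lemma 4 with $H=I$. There are at most $(4M+1)^{d_j}$ values of $\theta_j$, so

$$\log|\pi_jS|\le d_jL+k_j+O(1).$$

Lemma 3 now gives

$$nL-k_0\le\big((1-c)n-h_c\big)L+cnL+c\sum_{j\ge1}k_j+O(1).$$

Thus $k_0+c\sum_{j\ge1}k_j\ge h_cL-O(1)$, and $h_c=h_w$ by (3). Without private messages, take $c=\frac12$. ///

The same number governs exact coordination by real messages.

**Theorem 4.** Suppose a public message in $\mathbb R^k$ lets every subdivision determine its exact optimal activities on the instances $f_j(u)=\frac12|u|^2-\theta_j\cdot u$, $|\theta|<1$. If the message is a $C^1$ function of $\theta$, then $k\ge h$, whatever the response rules are. The value $k=h$ is attained.

*Proof.* The relation $\theta=x-y$ identifies these instances with an open subset of $\Gamma$. Near a point where the message has maximal rank, a level set is a $C^1$ manifold of dimension at least $n-k$. Pass to a nonempty open part of this manifold on which every map $z\mapsto\theta_j$ has constant rank. Let $W$ be a tangent space there.

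A vector of $W$ with $\theta_j=0$ is tangent to a curve along which both the message and $\theta_j$ are constant. Then $x_j$ and $y_j$ are constant along the curve too. Hence $\dim\pi_jW\le d_j$. Lemma 2 with $c=\frac12$ gives $n-k\le\dim W\le n-h$.

Conversely, the zero of $G$ for a best pattern has $h$ coordinates and is linear in $\theta$. ///

**Remarks**

1. By (3), private messages cannot lower the leading coefficient unless a private bit costs less than half as much as a public one. The threshold is sharp: for one good and two traders, $h_w=\min(1,2w)$.

2. Dividing the subdivisions into two coalitions cannot prove Theorem 3 for multi-activity subdivisions. If each pair of subdivisions trades its own good, then $h=N(N-1)/2$, while at most $N^2/4$ goods pass between two coalitions. Lemmas 2 and 3 use all subdivisions at once.

## 4. Coordination of Linear Process Models

For a linear instance, $(MS)$ can have many solutions, and some may be incompatible with the systemwide optimum. Adding a small quadratic term is a known remedy ([10], [6]). We combine it with a best pattern, and then show that its cost in information can be unavoidable.

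**Theorem 5.** For every rational linking matrix and all block dimensions:

1) $hL-O(1)\le K^{\rm lin}(\varepsilon)\le2hL+O(1)$.
2) For each linear instance there are $h$ prices and quotas in all, and one number $\gamma>0$, such that the problems $(MS)$ with costs $f_j+\frac\gamma2|\cdot|^2$ have unique solutions forming an exact optimum of $(P)$.

*Proof.* Lemma 4 covers linear instances, so the lower bound is proved as in Theorem 3.

For the upper bound, subdivision $j$ uses the cost

$$g_j(u)=\min_v\Big[f_j(v)+\frac{|u-v|^2}{2\varepsilon}\Big]+\frac\varepsilon2|u|^2 .\tag{4}$$

This function is $\varepsilon$-strongly convex with a $(2/\varepsilon)$-Lipschitz gradient. Write $g=\sum g_j$. If $y=\nabla g(x)$, then

$$y'=y-\varepsilon x,\quad x'=x-\varepsilon y'\quad\text{satisfy}\quad y_j'\in\partial f_j(x_j').\tag{5}$$

Let $(x^\circ,y^\circ)$ be the optimal pair for $g$, and form $x',y'$ from it by (5). Let $(x^*,y^*)$ be an optimal pair for $f$ with both norms at most one. Monotonicity of $\partial f$ and the orthogonality of $V$ and $V^\perp$ give

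$$0\le(x'-x^*)\cdot(y'-y^*)=-\varepsilon\,x^\circ\cdot(x^\circ-x^*)-\varepsilon\,y'\cdot(y'-y^*).$$

Hence $|(x^\circ,y')|\le\sqrt2$, and $y^\circ$ is bounded too. By (5), every point within $O(\varepsilon)$ of $x^\circ$ is an $O(\varepsilon)$-solution.

By Lemma 1, the subdivisions find such a point once the $h$ directives for $(x^\circ,y^\circ)$ are announced to precision $\varepsilon^2$. This takes $2hL+O(1)$ bits. Rescaling $\varepsilon$ by a constant completes 1).

For 2), we use the exact perturbation theorem of Mangasarian and Meyer [13]. It implies that the least-norm optimum $x^*$ of a polyhedral program stays optimal when $\frac\gamma2|x|^2$ is added, for all small $\gamma>0$. By polyhedrality there is $y\in V^\perp$ with $y_j\in\partial f_j(x_j^*)+\gamma x_j^*$. Announce $\gamma$ and the directives for $(x^*,y)$ under a best pattern. Each $x_j^*$ solves its subproblem, uniquely by strict convexity. ///

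A second lower bound uses flat directions of the costs. Its sequential counting is in the spirit of the acyclic bound for index coding [2]. Number the subdivisions in any order, and put

$$C_j=\Big\{u:A_ju\in\sum_{i<j}\operatorname{range}A_i\Big\},\qquad D_j=\Big\{u:A_ju\in\sum_{i>j}\operatorname{range}A_i\Big\}.$$

Let $F$ be the pattern with $F_j=C_j\cap D_j$.

**Lemma 5.** For every order, $K^{\rm lin}(\varepsilon)\ge q(F)L-O(1)$.

*Proof.* Choose a rational basis of $\mathbb R^{d_j}$ containing bases of $F_j$, $C_j$ and $D_j$. Let $H_j^0$ represent the sum of squares of those coordinates in this basis that do not belong to $F_j$. Then $\ker H_j^0=F_j$ and $H_j^0D_j\subset C_j^\perp$.

Put $e=\dim(V\cap F)$. Choose $e$ standard coordinates of $\mathbb R^n$ that are jointly injective on $V\cap F$. Add their squares to the form $\operatorname{diag}(H_j^0)$, and clear denominators. The resulting $H$ is block diagonal, positive semidefinite, and positive definite on $V$.

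The number $\dim C_j^\perp$ is the increase in rank when $A_j$ is appended to the earlier blocks. So $\sum_j\dim C_j^\perp=m$. Each added square has rank one, and therefore

$$\sum_j\dim(H_jD_j+C_j^\perp)\le m+e .$$

Take $S$ from Lemma 4. Suppose two points of $S$ agree in blocks $1,\dots,j-1$, and let $(\xi,\eta)\in\Gamma$ be their difference. From $A\xi=0$ we get $\xi_j\in D_j$. Also $\eta=A^T\lambda$ with $\lambda$ orthogonal to the ranges of the earlier blocks, so $\eta_j\in C_j^\perp$. Thus the two values of $\theta_j$ differ by an element of $H_jD_j+C_j^\perp$.

Given the earlier blocks, the integer vector $\theta_j$ therefore has $O\big(M^{\dim(H_jD_j+C_j^\perp)}\big)$ possible values. Each value determines $z_j$. Counting block by block gives $|S|=O(M^{m+e})$. Hence $k_0\ge(n-m-e)L-O(1)$, and $n-m-e=q(F)$. ///

**Theorem 6.**

1) For a trading network, $K^{\rm lin}(\varepsilon)=(m_2+2m_3)L+O(1)$. The scheme uses shared randomness only for goods with two traders.
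2) If all $d_j=1$, then $K^{\rm lin}(\varepsilon)=\min_U\,[q(U)+2p(U)]\,L+O(1)$.

*Proof of 1).* In any order, $F_j$ is spanned by the goods of which $j$ is neither the first nor the last trader. A good with $\nu$ traders contributes $\nu-1$ to $\dim V$ and $\max(\nu-3,0)$ to $\dim(V\cap F)$. So $q(F)=m_2+2m_3$, and Lemma 5 gives the lower bound.

For the upper bound use $g$ and its bounded optimal pair from the proof of Theorem 5. Write $x=(u,v)$ and $y=(a,r)$, where $u$ and $a$ belong to the goods with two traders. Round the optimal flow and price of each such good to multiples of $\varepsilon$, obtaining $(\bar u,\bar a)$. Let $\tilde x=(\tilde u,\tilde v)$ minimize

$$g(u,v)-\bar a\cdot u+\tfrac12|u-\bar u|^2$$

subject only to the balances for $v$. Put $\tilde y=(\tilde a,\tilde r)=\nabla g(\tilde x)$. Then $\tilde a=\bar a-(\tilde u-\bar u)$, and $\tilde r$ assigns a single price to each of the other $m_3$ goods.

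Let $\Delta$ denote the change from $(x^\circ,y^\circ)$ to $(\tilde x,\tilde y)$. We have $\Delta v\cdot\Delta r=0$ and $\Delta a=-\Delta u+e$ with $|e|=O(\varepsilon)$. Hence

$$0\le\Delta x\cdot\Delta y=-|\Delta u|^2+\Delta u\cdot e .$$

It follows that $\Delta u$ and $\Delta a$ are $O(\varepsilon)$, and that $\Delta x\cdot\Delta y=O(\varepsilon^2)$. Strong convexity and cocoercivity then make $\Delta x$ and $\Delta y$ of order $\sqrt\varepsilon$. So $(\tilde x,\tilde y)$ is bounded and lies within $O(\varepsilon)$ of $\Gamma$. By (5), every point within $O(\varepsilon)$ of $\tilde x$ is an $O(\varepsilon)$-solution.

The center announces $\bar r$, the rounding of $\tilde r$ to precision $\varepsilon^2$. This takes $2m_3L+O(1)$ bits. If subdivision $j$ also knows $(\bar u_j,\bar a_j)$, it minimizes

$$g_j(u_j,v_j)-\bar a_j\cdot u_j+\tfrac12|u_j-\bar u_j|^2-\bar r_j\cdot v_j .$$

By $\varepsilon$-strong convexity, its solution $\hat x_j$ is within $O(\varepsilon)$ of $\tilde x_j$.

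It remains to convey each rounded flow-price pair in $L+O(1)$ bits. We use random binning, as in Slepian and Wolf [18]. Subdivision $j$ knows the set

$$\mathcal G_j=\{(u_j,\nabla_ug_j(u_j,v_j)):\nabla_vg_j(u_j,v_j)=\bar r_j\}.$$

This set contains $(\hat u_j,\bar a_j-\hat u_j+\bar u_j)$. Hence, for a public constant $C$, the pair $(\bar u_j,\bar a_j)$ is a point of the $\varepsilon$-grid, of norm at most $C$, within $C\varepsilon$ of $\mathcal G_j$. Call all such grid points *candidates*.

Differences of points of $\mathcal G_j$ satisfy $\Delta u\cdot\Delta a\ge0$, and so $|\Delta u|^2+|\Delta a|^2\le|\Delta u+\Delta a|^2$. Thus only $O(1)$ candidates share a value of $u_j+a_j$. For a set $I$ of goods, at most $O(\varepsilon^{-|I|})$ candidates therefore agree with the true one outside $I$.

For each good with two traders, use an independent, shared, uniformly random function from grid pairs to $\{1,\dots,B\}$. The center announces its value at the rounded flow-price pair. The candidate sets do not depend on these functions. A candidate that is wrong exactly on $I$ matches all announced values with probability $B^{-|I|}$.

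Take $B=\lceil C'/\varepsilon\rceil$ with $C'$ large. A union bound over $j$ and nonempty $I$ shows that all subdivisions identify their pairs with probability at least $1/2$. This takes $m_2L+O(1)$ further bits. Rescaling $\varepsilon$ completes the proof.

*Proof of 2).* A pattern is now a set $J$ of priced subdivisions. Announce the quotas for $x^\circ$ to precision $\varepsilon$ and the prices for $y^\circ$ to precision $\varepsilon^2$. Subdivisions outside $J$ adopt their quotas, and those in $J$ optimize with the costs (4). The resulting plan is within $O(\varepsilon)$ of $x^\circ$, which gives the upper bound.

If $\operatorname{rk}J$ is the rank of the columns in $J$, then

$$q+2p=n-m-|J|+3\operatorname{rk}J .$$

The matroid union theorem [17, Chapter 42] provides disjoint independent sets of columns $I_1,I_2,I_3$ of total size

$$\mu=\min_J\,(n-|J|+3\operatorname{rk}J).$$

Order the subdivisions with $I_1$ first and $I_3$ last. Then $F_j=0$ on $I_1\cup I_3$. The remaining columns have rank at least $|I_2|$, so $\dim(V\cap F)\le n-\mu$. Hence $q(F)\ge\mu-m=\min(q+2p)$, and Lemma 5 applies. ///

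**Remarks**

1. Both bounds in part 1) of Theorem 5 are attained: the lower by networks with $m_3=0$, and the upper by networks with $m_2=0$.

2. If every good has at least three traders, linear process models need twice as many leading-order bits as regular ones. The lack of autonomy under Dantzig–Wolfe prices thus has an information cost that no redesign of the public message can remove.

## 5. Illustrative Example

Let $N\ge3$. Subdivision $j$ makes $u_j$ units of component $j$. It also runs a finishing line at level $v_j$, which uses one unit of every other component per unit of activity. The balances are

$$u_i-\sum_{j\ne i}v_j=0,\qquad i=1,\dots,N .$$

Here $A_j^T\lambda=(\lambda_j,\ \lambda_j-\sum_i\lambda_i)$. For $Y=\{\lambda:\sum\lambda_i=0\}$, the expression maximized in (1) equals $N-2$.

No subspace does better. A subspace of this $Y$ of dimension $d\ge1$ involves at least $d+1$ coordinates, so it scores at most $d-1\le N-2$. Adding a vector outside $Y$ to any subspace of $Y$ changes the score by $2-N<0$. Hence $h=2$, attained by $U_j^*=\operatorname{span}\{(1,-1)\}$.

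The center announces one quota $s$ and one price $t$, and subdivision $j$ solves

$$\text{minimize } f_j(u_j,v_j)-tv_j\quad\text{subject to }u_j+v_j=s .$$

With $\lambda_j=\partial f_j/\partial u_j$, the master equations are $\sum v_j=s$ and $\sum\lambda_j=-t$.

A pattern chosen good by good fixes $u_j$, $v_j$, both or neither. It therefore differs from $U^*$ in every block. The expression $\dim(U+V)-\dim(U\cap V)$ in (2) is the usual metric on subspaces. By the triangle inequality, such a pattern has size at least $N-2$.

**Table 1. Sizes of Information Patterns**

| Pattern | Quotas | Prices | Total |
|---|---|---|---|
| Prices only | $0$ | $N$ | $N$ |
| Quotas only | $N$ | $0$ | $N$ |
| Input prices and output quotas | $N$ | $N$ | $2N$ |
| Any good-by-good pattern | | | at least $N-2$ |
| Composite pattern $U^*$ | $1$ | $1$ | $2$ |

For a numerical case, in unnormalized units, take $N=4$ and $f_j=\frac12|x_j-\theta_j|^2$ with the data in Table 2. The directive $s=10$, $t=1$ satisfies both master equations, and the four independent responses balance all four components.

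**Table 2. Responses to the Optimal Directive**

| $j$ | $\theta_j$ | $u_j$ | $v_j$ | $\lambda_j$ |
|---|---|---|---|---|
| 1 | $(11,2)$ | 9 | 1 | $-2$ |
| 2 | $(9,2)$ | 8 | 2 | $-1$ |
| 3 | $(7,2)$ | 7 | 3 | $0$ |
| 4 | $(4,1)$ | 6 | 4 | $2$ |

## 6. Conclusion

For regular process models with public linking equations, prices and quotas are as economical as any means of coordination, up to a number of bits independent of the accuracy. The best mixture depends only on the partitioned linking matrix and can be computed efficiently. It may require composite goods, and omitting them can cost an unbounded factor.

For linear process models, the same number $h$ gives the leading coefficient within a factor of two. We have found the coefficient exactly for trading networks and for single-activity subdivisions. Its value for other linking matrices remains open. We have not treated inequality links, private right-hand sides, or the cost of reports sent up to the center.

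## Appendix

Let $\varphi_1,\dots,\varphi_N$ be integer matrices with $d$ columns, and let $c\ge0$. For a field $\mathbb K$ put

$$\delta(\mathbb K)=\max_{W\subset\mathbb K^d}\Big(\dim W-c\sum_j\dim\varphi_jW\Big),$$

where $W$ ranges over subspaces.

**Lemma A.** We have $\delta(\mathbb Q)=\delta(\mathbb R)=\delta(\mathbb C)$, and $\delta(\mathbb F_\ell)\le\delta(\mathbb Q)$ for all sufficiently large primes $\ell$.

*Proof.* Extension of scalars gives $\delta(\mathbb Q)\le\delta(\mathbb R)\le\delta(\mathbb C)$. The function being maximized is supermodular, so a sum of maximizers is a maximizer. The largest complex maximizer is therefore unique, and every automorphism of $\mathbb C$ preserves it. The entries of its reduced echelon basis are fixed by all automorphisms, and hence are rational. This proves the equalities.

Consider integers $e,e_1,\dots,e_N$ in $[0,d]$ with $e-c\sum e_j>\delta(\mathbb C)$. The existence of $W$ with $\dim W=e$ and $\dim\varphi_jW\le e_j$ amounts to the solvability of one of finitely many integer polynomial systems. Indeed, one chooses an identity submatrix in a basis matrix of $W$ and sets the appropriate minors to zero.

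None of these systems has a complex solution. By the Nullstellensatz, each generates over $\mathbb Z$ an ideal containing a positive integer. It has no solution modulo any prime not dividing that integer. Only finitely many systems occur. ///

The next inequality is a special case of Christ [5, Theorem 1.1]. We include a proof for completeness.

**Lemma B.** For every nonempty $S\subset\mathbb F_\ell^d$,

$$\log|S|\le\delta(\mathbb F_\ell)\log\ell+c\sum_j\log|\varphi_jS| .$$

*Proof.* Let $Z$ be uniform on $S$. For a subspace $Y$ of linear functionals, let $\rho(Y)$ be the joint entropy, to base $\ell$, of their values at $Z$. Then $\rho$ is submodular, and $0\le\rho(B)-\rho(Y)\le\dim B-\dim Y$ whenever $Y\subset B$.

For a subspace $B$ and $0\le t\le1$, let $Y_B(t)$ be a minimizer of largest dimension of $\rho(Y)-t\dim Y$ over $Y\subset B$. The minimum is piecewise linear in $t$, with slope $-\dim Y_B(t)$ away from its breakpoints. It equals $0$ at $t=0$ and $\rho(B)-\dim B$ at $t=1$. Hence

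$$\rho(B)=\int_0^1\big(\dim B-\dim Y_B(t)\big)\,dt .$$

Write $Y(t)$ for this minimizer when $B$ is the whole dual space, and let $W(t)$ be its annihilator. By submodularity, $Y(t)+Y_B(t)$ is also an unrestricted minimizer. Thus $Y_B(t)\subset B\cap Y(t)$.

If $B$ is the row space of $\varphi_j$, then $\dim B-\dim(B\cap Y(t))=\dim\varphi_jW(t)$. Therefore

$$\log_\ell|S|=\int_0^1\dim W(t)\,dt,\qquad \log_\ell|\varphi_jS|\ge\rho(B)\ge\int_0^1\dim\varphi_jW(t)\,dt .$$

Apply the definition of $\delta(\mathbb F_\ell)$ to each $W(t)$ and integrate. ///

## REFERENCES

1. Ahn, B.-H. and Rhee, S.-K., "Flexible Mixed Decomposition Method for Large Scale Linear Programs: Integration of a Network of Process Models," *Journal of the Korean OR/MS Society,* Vol. 11, No. 2, 1986
2. Bar-Yossef, Z., Birk, Y., Jayram, T. S. and Kol, T., "Index Coding with Side Information," *IEEE Transactions on Information Theory,* Vol. 57, 2011
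3. Bennett, J., Carbery, A., Christ, M. and Tao, T., "Finite Bounds for Hölder-Brascamp-Lieb Multilinear Inequalities," *Mathematical Research Letters,* Vol. 17, 2010
4. Burton, R. M. and Obel, B., "The Efficiency of the Price, Budget, and Mixed Approaches under Varying A Priori Information Levels for Decentralized Planning," *Management Science,* Vol. 26, 1980
5. Christ, M., "The Optimal Constants in Hölder-Brascamp-Lieb Inequalities for Discrete Abelian Groups," arXiv:1307.8442, 2013
6. Cummings, R., Ligett, K., Radhakrishnan, J., Roth, A. and Wu, Z. S., "Coordination Complexity: Small Information Coordinating Large Populations," *Proceedings of ITCS,* 2016 (arXiv:1508.03735)
7. Dantzig, G. B. and Wolfe, P., "Decomposition Principle for Linear Programs," *Operations Research,* Vol. 8, 1960
8. Garg, A., Gurvits, L., Oliveira, R. and Wigderson, A., "Algorithmic and Optimization Aspects of Brascamp-Lieb Inequalities, via Operator Scaling," *Geometric and Functional Analysis,* Vol. 28, 2018
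9. Ivanyos, G., Qiao, Y. and Subrahmanyam, K. V., "Constructive Non-commutative Rank Computation Is in Deterministic Polynomial Time," *Computational Complexity,* Vol. 27, 2018 (arXiv:1512.03531)
10. Jennergren, P., "Decentralization on the Basis of Price Schedules in Linear Decomposable Resource-Allocation Problems," *Journal of Financial and Quantitative Analysis,* Vol. 7, 1972
11. Kishi, G. and Kajitani, Y., "Maximally Distant Trees and Principal Partition of a Linear Graph," *IEEE Transactions on Circuit Theory,* Vol. 16, 1969
12. Kornai, J. and Lipták, T., "Two-Level Planning," *Econometrica,* Vol. 33, 1965
13. Mangasarian, O. L. and Meyer, R. R., "Nonlinear Perturbation of Linear Programs," *SIAM Journal on Control and Optimization,* Vol. 17, 1979
14. Mount, K. and Reiter, S., "The Informational Size of Message Spaces," *Journal of Economic Theory,* Vol. 8, 1974
15. Narayanan, H., *Submodular Functions and Electrical Networks,* North-Holland, 1997
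16. Obel, B., "A Note on Mixed Procedures for Decomposing Linear Programming Problems," *Mathematische Operationsforschung und Statistik,* Series Optimization, Vol. 9, 1978
17. Schrijver, A., *Combinatorial Optimization: Polyhedra and Efficiency,* Springer, 2003
18. Slepian, D. and Wolf, J. K., "Noiseless Coding of Correlated Information Sources," *IEEE Transactions on Information Theory,* Vol. 19, 1973
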